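# Tight Space Bounds for Sketching Sampled Data Streams at Small Sampling Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sketching a sample of a stream saves time but costs memory. Rusu and Dobra showed that the variance of an AGMS sketch over a sample contains an interaction term. At Bernoulli rate $p$, this term leads to a sketch of $O(\log m/(p^2\epsilon^2))$ bits for estimating the self-join size of $m$ tuples with relative error $\epsilon$. Later work reduced the space to $1/p$ times a polynomial in $1/\epsilon$ and $\log m$.**

**We show that $\Theta(\log m/(p\epsilon^2))$ bits are necessary and sufficient in one pass. This holds for $\epsilon$ below an absolute constant and $\max\{C\epsilon^{-2},m^{\gamma}\}/\sqrt m\le p\le\log^{-6}m$, with $C$ an absolute constant and $\gamma>0$ fixed. The same bound, in terms of the smaller rate, holds for the size of join when both rates lie in this range and the error is measured against the sum of the self-join sizes. The upper bound comes from a new unbiased estimator for insertion-only streams, using ideal hash functions or a non-uniform choice of seeds. The lower bound applies to every one-pass algorithm.**

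## I. Introduction

When a stream is too fast to be sketched in full, one can sketch a random sample of it. Rusu and Dobra [1] computed the exact variance of this procedure for AGMS sketches [2]. Write $F_k$ for the $k$-th frequency moment. With $n$ counters and Bernoulli rate $p$, their self-join estimator adds to the variance of sampling a quantity of order up to
$$\frac1n\left(F_2^2+\frac{F_1F_2}{p}+\frac{F_1^2}{p^2}\right).$$
The last term arises because keys sampled only once fill the counters with noise. When most keys are rare, it forces $n$ to grow as $1/(p\epsilon)^2$.

In this paper we determine how much of this loss is inherent. Our contributions are:

- We construct an unbiased self-join estimator that uses $O(n\log m)$ bits with high probability and adds variance $O\big((F_1F_2/p+F_2^2\log^6m)/n\big)$. It requires ideal hashing, $p^2F_2\ge1$, and $n$ at least about $\log^6m$. We give a corresponding estimator for the size of join.
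- We obtain the same variance for sampling with and without replacement, with an extra factor $\log\log m$ in space.
- We prove that every one-pass algorithm over a Bernoulli sample needs $\Omega(\log(\epsilon^2p^2m)/(p\epsilon^2))$ bits, for small $\epsilon$ and $\epsilon^2p^2m\ge2$.
- We conclude that the space complexity of both problems is $\Theta(\log m/(p\epsilon^2))$ under the conditions of the abstract (Theorem 1).

Section II states the problems and the main theorem. Section III treats sampling, Section IV the new sketch, and Section V their combination. Section VI contains the lower bound. Section VII applies the results to load shedding, and Section VIII concludes.

### Related Work

The closest upper bound is due to McGregor, Pavan, Tirthapura and Woodruff [3]. They estimate $F_2$ from a Bernoulli sample in space $\tilde O(1/p)$, where the notation hides polynomial factors in $1/\epsilon$ and $\log m$. Lower bounds for sampled streams follow from the needle problem [4], [5]. They use a single planted frequency and give no factor $\log m$. Braverman and Zamir [6] proved the bound $\Omega(\epsilon^{-2}\log(\epsilon^2m))$ for unsampled streams, which is the case $p=1$ of ours. Crouch et al. [7] study the related trade-off for i.i.d. streams. Daliri et al. [8] estimate inner products with variance sensitive to the common support, but their input is already aggregated by key.

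Our sketch uses several known ideas: counting a key from a sampled occurrence onward [2], dropping samples whose counts grow slowly [9], detecting repetitions through short hashes [5], Bloom filters [10], and unbiased merging of weighted records [11]. The new part is a weighting of the tuples that is exactly unbiased and, on Bernoulli samples, needs only $O(\log m/\log\log m)$ time scales.

Our lower bound follows the plan of [6]: plant keys at many scales, test for them with a suffix, and add up the information. It uses the information measure of [12] and a product inequality in the spirit of [13]. Sampling randomizes the distances between occurrences, so the scales are no longer separated. We handle this with an inequality that shares the information about one tuple among all scales.

## II. Preliminaries

Relations $F$ and $G$ are insertion-only streams of at most $m$ tuples over a domain of $m^3$ keys, with frequencies $f_i$ and $g_i$. Put
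$$F_k=\sum_if_i^k,\qquad G_k=\sum_ig_i^k,\qquad J=\sum_if_ig_i,\qquad L=\lceil\log_2m\rceil+1.$$
We assume that $m$ is large. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

The order and interleaving of the streams are arbitrary but fixed in advance. The algorithm makes one pass over independent Bernoulli samples $F'$ and $G'$ of rates $p\le q$. It has free access to a random string; Section VII removes this assumption. On all relations of size between $m/4$ and $m$, it must solve the following with probability at least $2/3$.

- *Size of join:* estimate $J$ within $\epsilon(F_2+G_2)$. When $F_2$ and $G_2$ are comparable, this is the usual guarantee $O(\epsilon\sqrt{F_2G_2})$.
- *Self-join size:* estimate $F_2$ within $\epsilon F_2$ from $F'$ alone. Here we set $q=p$.

**Theorem 1.** *There are absolute constants $\epsilon_0,C>0$ such that, for $\epsilon\le\epsilon_0$ and $C\epsilon^{-2}m^{-1/2}\le p\le q\le1$, the optimal number of bits $S$ for either problem satisfies*
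$$\frac{\log(p^2m)}{p\epsilon^2}\ \lesssim\ S\ \lesssim\ \frac{\log m}{p\epsilon^2}\,\min\left\{1+q\log^6m,\ \frac1q\right\}.$$
*If also $p\ge m^{-1/2+\gamma}$ for a fixed $\gamma>0$ and $q\le\log^{-6}m$, then $S=\Theta(\log m/(p\epsilon^2))$.*

The condition $p\ge C\epsilon^{-2}m^{-1/2}$ ensures that the sample itself is accurate enough.

## III. Sampling

Let $f_i'$ and $g_i'$ be the sample frequencies, and let $(x)_k$ denote the falling factorial. Put
$$N=|F'|,\qquad P=\sum_i(f_i')_2,\qquad J'=\sum_if_i'g_i',\qquad \nu_i=pf_i.$$
For sampling with or without replacement, $N\ge2$ is fixed, $F_1$ is known, and $p=N/F_1$.

### A. Generic Sampling

The binomial, multinomial and hypergeometric factorial moments all satisfy
$$E\prod_i(f_i')_{k_i}\le\prod_i\nu_i^{k_i}.$$
A product of falling factorials is a nonnegative combination of falling factorials. We may therefore bound the moments below by treating the $f_i'$ as independent Poisson variables. For those, multiplying by $(f_i')_k$ inside an expectation produces a factor $\nu_i^k$ and shifts $f_i'$ by $k$.

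Suppose $p^2F_2\ge1$, so that also $pF_1\ge1$. For $0\le k\le4$,
$$\begin{aligned}E[(f_i')_kN]&\le\nu_i^k(pF_1+k)\lesssim\nu_i^k\,pF_1,\\ E[(f_i')_kP]&\le\nu_i^k(p^2F_2+2k\nu_i+k^2)\lesssim\nu_i^k\,p^2F_2.\end{aligned}\tag{1}$$
In particular $E[P^2]\lesssim p^4F_2^2$. If also $q^2G_2\ge1$, then
$$E[J'^2]\le p^2q^2J^2+\sum_i\left(p^2qf_i^2g_i+pq^2f_ig_i^2+pqf_ig_i\right)\le4p^2q^2F_2G_2.\tag{2}$$

### B. The Sampling Estimators

Let $X_0$ be the unbiased estimator of [1] that stores the entire sample. For the size of join, $X_0=J'/(pq)$. For the self-join size, $X_0$ is
$$\frac P{p^2}+\frac Np,\qquad \frac{F_1^2}{(N)_2}P,\qquad \frac{(F_1)_2}{(N)_2}P+F_1$$
under Bernoulli sampling, sampling with replacement and sampling without replacement, respectively. The coefficient of $P$ is always at most $2/p^2$.

For Bernoulli sampling, Propositions 3 and 4 of [1] give, for the two problems,
$$\mathrm{Var}[X_0]\le\sum_i\left(\frac{f_ig_i^2}p+\frac{f_i^2g_i}q+\frac{f_ig_i}{pq}\right),\qquad \mathrm{Var}[X_0]\le\frac{4F_3}p+\frac{2F_2}{p^2}.\tag{3}$$

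## IV. Sketches

In this section the stream $F'$ is fixed. We build a sketch that answers *point queries*, which ask for the current frequency of a key. Its answer for a key that has not appeared is exactly zero. The parameters are powers of two $n\ge L^6$ and $4\le b\le4L^{1/6}$.

The sketch selects a tuple with higher probability when its key has appeared recently. Recent appearances are detected by Bloom filters at several time scales, whose ratio is at most $b$.

### A. Levels and Pattern Cost

The first $2n$ tuples are stored exactly. The other positions are divided into *epochs* $(M,2M]$, for $M=2n,4n,\dots$. The values $M$ of the epochs that begin sum to at most $2N$. The definitions in this subsection and the next refer to one epoch, with positions renumbered $1,\dots,M$.

Put $T_0=M$ and $W_0=8M$. For $\ell\ge1$ put
$$b_\ell=\min\{b,2^{\ell+1}\},\qquad T_\ell=T_{\ell-1}/b_\ell,\qquad W_\ell=b_\ell^2T_\ell,$$
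stopping at the first level $\Lambda$ with $T_\Lambda\le n$. Then
$$\Lambda\lesssim L/\log b,\qquad W_{\ell+1}\le W_\ell/2,\qquad W_{\ell+3}\le T_\ell.\tag{4}$$
The epoch is partitioned into intervals of length $T_\ell$, called *$\ell$-blocks*.

The *gap* of a tuple is its distance from the previous occurrence of its key in the epoch, or $\infty$ if there is none. Tuple $t$ is *$\ell$-close* if its gap is at most $T_\ell$. It is *$\ell$-exposed* if its key has no $\ell$-close occurrence in $(t-W_\ell,t]$. For a key $i$ define:

- $A_\ell$, the number of ordered pairs of occurrences, possibly equal, that are the ends of a sequence of at most $b_\ell^2$ consecutive occurrences, none of them $\ell$-close;
- $A'_\ell$, the sum over $(\ell-1)$-blocks of the squared number of $\ell$-exposed occurrences in the block.

The *pattern cost* of the key is
$$V_i=\sum_{\text{epochs}}\ \sum_{\ell=1}^{\Lambda}\left(T_\ell A_\ell+T_{\ell-1}A'_\ell\right).$$

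Let $R_\ell$ count the occurrences that are not $\ell$-close. The finite gaps sum to at most $M$, so $\sum_{\ell\ge1}T_\ell R_\ell\le2M$. We have $A_\ell\le2b_\ell^2R_\ell$ and $A'_\ell\le b_\ell R_\ell$, and both are at most $f_i'^2$. Hence
$$V_i\le12b^2N,\qquad V_i\le4f_i'^2N.\tag{5}$$

### B. Weighting the Tuples

For each key $i$ and $\ell$-block $B$, let $\chi(i,B)$ be an independent $0/1$ *coin* of mean $r_\ell=\min\{1,n/T_\ell\}$. For $\ell\ge1$, key $i$ is *watched* for $B$ if $\chi(i,B)=1$, or if $\chi(i,B')=1$ for some $(\ell-1)$-block $B'$ meeting $[\min B,\max B+W_\ell]$. There are at most $b_\ell+1$ such blocks, so a key is watched with probability at most $3r_\ell$.

Each block $B$ of level at least 1 has a Bloom filter with $K=\lceil7\log_2L\rceil$ arrays of $16n$ bits. A key hashes to one cell in each array, and the filter *reports* the key if all these cells are set. All filters use the same $K$ independent random hash functions. The *range* of $B$ consists of $B$ and the preceding block of its level. The filter receives every tuple in the range whose key is watched for $B$, and is erased when $B$ ends.

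Let $\lambda(t)$ be the largest level whose current filter *would* report the key of $t$ just before $t$, had that key been watched. Put $\lambda(t)=0$ if there is none. We need three facts.

**(a)** The value $\lambda(t)$ does not depend on the coins of the key of $t$. If $t$ is $\ell$-close, then $\lambda(t)\ge\ell$. Both statements follow from the definition.

**(b)** We can decide whether $\lambda(t)\ge\ell$ if the key is watched for the current $\ell$-block, or if its previous position is known. Indeed, the current ranges are nested. So $\lambda(t)\ge\ell\ge1$ holds exactly when the key occurred earlier in the level-$\ell$ range, or some current filter of level at least $\ell$ actually reports it.

**(c)** If $t$ is the first occurrence of its key, then $\Pr[\lambda(t)\ge1]\le L^{-6}$, even when one other key is forced to be watched everywhere. To see this, note that the number $Z$ of unforced keys in a filter is a sum of independent indicators with mean at most $6n$. Thus $E[Z^K]\le(6n+K)^K$. A false report has probability at most $E[((Z+1)/16n)^K]\le2^{-K}$, and there are at most $L$ levels.

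Let $e_\ell(t)$ be the last occurrence $e\le t$ of the key of $t$ with $\lambda(e)\ge\ell$. Call $t$ *$\ell$-covered* if $e_\ell(t)$ exists and $t-e_\ell(t)<W_\ell$. The levels at which $t$ is covered form an interval $0,\dots,\mu(t)$ with $\mu(t)\ge\lambda(t)$. For these levels put $\omega_\ell(t)=\chi(i,B)/r_\ell$, where $i$ is the key of $t$ and $B$ is the $\ell$-block containing $e_\ell(t)$. Tuple $t$ is counted as
$$w_t=\omega_{\mu(t)}(t)=\omega_{\lambda(t)}(t)+\sum_{\ell=\lambda(t)+1}^{\mu(t)}\big(\omega_\ell(t)-\omega_{\ell-1}(t)\big).\tag{6}$$
By (a), $w_t$ has mean 1 conditionally on everything except the coins of its key.

### C. Maintaining the Records

We collect the terms of (6) in records of two kinds. Each record stores its key.

An *own record* of level $\lambda(t)$ and value $\omega_{\lambda(t)}(t)$ is opened at $t$ when this value is nonzero. This can be done online. If the current coin of level $\ell$ is 1, the key is watched at levels $\ell$ and $\ell+1$, where these have filters, so (b) decides whether $\lambda(t)=\ell$.

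For $1\le\ell\le\lambda(e)$, the *followers* of $(e,\ell)$ are the $\ell$-covered tuples $t>e$ with $e_\ell(t)=e$. They are consecutive occurrences, none of them $\ell$-close, so there are fewer than $b_\ell^2$. The *correction record* $(e,\ell)$ adds $\omega_\ell(t)-\omega_{\ell-1}(t)$ to its value for each follower $t$.

Since $e\le e_{\ell-1}(t)<e+W_\ell$, these terms vanish unless the key is watched for the $\ell$-block of $e$. We open the record only in that case. By (b), we can recognize $e$ and compute all later terms, provided the record remembers the last position of its key and the latest $e_{\ell-1}$. If the key recurs within distance $T_\ell$ of $e$, there are no followers and the record is discarded.

At any time, the values of the records of a key sum to its total of $w_t$. There are too many records to keep, so we thin them. A record $z$ of level $\ell$ starts with the integer *weight* $u_z=1/r_\ell$. If its current value is $y_z$, it contributes $r_\ell y_zu_z$ to a query for its key. Note that $|r_\ell y_z|\le b^3$.

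*Level 0.* These records are kept in a side table. When a new epoch starts, each survives independently with probability $2/3$, and its weight is multiplied by $3/2$.

*Other levels.* Put $\kappa=\lfloor n/L\rfloor$. The positions read so far, over all epochs, split into at most $L$ maximal dyadic intervals. For each interval we keep at most $\kappa$ of the records opened in it. When a dyadic interval $D$ is completed, we unite the lists of its halves and reduce the union as follows.

1. Let $c_z$ count the occurrences of the key of $z$ in $D$, from the opening position of $z$ onward. Give $z$ the *score* $u_zc_z$.
2. Start from singleton groups. While there are more than $\kappa$ groups, merge the two of smallest total score.
3. Independently in each group, of total score $\sigma$, retain at most one record. Retain $z$ with probability $u_z/\lceil\sigma/c_z\rceil$ and give it weight $\lceil\sigma/c_z\rceil$.

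The probabilities in a group sum to at most 1, and singleton groups are unchanged. Each weight keeps its expectation. The product of two different weights does not increase in expectation.

### D. Analysis

**Proposition 1 (Point Queries).** *Fix a stream and a list of queries issued at fixed times. Let $a_i$ count the queries for key $i$ issued after its first occurrence, and let $Q$ be the sum of all answers. Every answer is unbiased, and*
$$\mathrm{Var}[Q]\lesssim\frac1n\left[\sum_ia_i^2\left(V_i+N+L^6P\right)+L^6(E[Q])^2\right].\tag{7}$$
*With probability at least $1-1/m$, the sketch uses $O(nL\log L/\log b)$ bits throughout.*

*Proof.* Unbiasedness follows from $E[w_t]=1$ and the thinning rules. Given the coins and hash functions, the two thinning procedures are independent and preserve means. The variance is therefore a sum of three parts.

*The coins.* Without thinning, $Q$ is a constant plus $\sum_t\alpha_tw_t$, where $\alpha_t$ counts the later queries for the key of $t$. Fix a key $i$ and condition on everything except its coins. Let $N_B$ count its tuples whose $w_t$ uses $\chi(i,B)$. Since $r_\Lambda=1$, the variance of this key's sum is at most
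$$\frac{a_i^2}n\sum_{\ell<\Lambda}T_\ell\sum_{\ell\text{-blocks }B}N_B^2.$$
A tuple counted by $N_B$ that lies in $B$ is not $(\ell+1)$-covered, so it is $(\ell+1)$-exposed. Those lying after $B$ are followers of $(e,\ell)$, where $e$ is the last occurrence in $B$ with $\lambda(e)\ge\ell$. Hence the display is at most $2a_i^2V_i/n$.

Now let $t,t'$ have different keys. Condition on the hash functions and the coins of all remaining keys. If the two keys share no cell, then $w_t$ and $w_{t'}$ are independent with mean 1. They share a cell with probability at most $K/16n$. In that case bound $w_t$ by the sum of $\chi(i,B)/r_\ell$ over all levels and all $\ell$-blocks meeting $(t-W_\ell,t]$, and bound $w_{t'}$ likewise. These bounds are independent and have mean at most $L(b^2+1)$. Thus $\mathrm{Cov}[w_t,w_{t'}]\lesssim L^6/n$, which gives the last term of (7).

*The side table.* A level-0 record requires a gap above $M/4$, so a key has at most four candidates per epoch. A candidate from $j$ epochs before the last has $M\le2^{-j}N$. The second moment of its weight is at most $(3/2)^jM/n$. The added variance is at most
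$$\sum_ia_i^2\sum_{j\ge0}4(3/4)^j\frac Nn=\frac{16N}n\sum_ia_i^2.$$

*The dyadic lists.* Each position has at most $2L$ candidate records, indexed by kind and level. Give absent records weight zero. Call two candidates *linked* if both have level below $\Lambda$ and their watch indicators depend on a common coin.

A watch indicator depends on $O(b)$ coins, and a coin affects $O(b^2)$ blocks. In a block of level below $\Lambda$, a key has at most $b$ own records and one undiscarded correction record. So at any time a record is linked to $O(b^4)\le\kappa/2-1$ present records.

For distinct unlinked candidates $z,z'$, just before any reduction involving both,
$$E[u_zu_{z'}]\le\begin{cases}9L^{-6}&\text{if the position of }z'\text{ is its key's first in }F',\\ 9&\text{otherwise.}\end{cases}\tag{8}$$
Indeed, each initial weight is at most its watch indicator divided by $r_\ell$. These two bounds are independent and have mean at most 3. In the first case we also need the event in (c), with the key of $z$ forced if it is different. That event does not depend on the coins of either key. Thinning cannot increase the expected product.

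Consider the reduction at $D$. Let $Z_z$ be the total score of the other records not linked to $z$. At every merge, at least $\kappa/2$ groups consist only of such records. So if $z$ ends in a non-singleton group, that group has score $\sigma\le4Z_z/\kappa$. The new weight of $z$ then has conditional second moment
$$u_z\lceil\sigma/c_z\rceil\le\frac{8u_zZ_z}{\kappa c_z}.$$

The reductions give martingale differences for $Q$, in which the change of $u_z$ has a coefficient of absolute value at most $b^3a_{i(z)}$. Here $i(z)$ is the key of $z$. At most one record survives in each group, so the added variance is at most
$$\frac{8b^6}\kappa\sum_D\sum_z\frac{a_{i(z)}^2}{c_z}\sum_{z'}c_{z'}E[u_zu_{z'}],$$
where $z,z'$ are distinct unlinked candidates in $D$.

For one key, the harmonic sum gives $\sum_z1/c_z\le2L^2$. Bound the innermost sum by (8) and add over all $D$ of one length. First occurrences contribute $O(L\cdot L^{-6}N)$ and the others $O(LP)$. There are at most $L$ lengths, so the total is
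$$\lesssim\frac{b^6L^4}\kappa\left(L^{-6}N+P\right)\sum_ia_i^2\lesssim\frac{N+L^6P}n\sum_ia_i^2.$$
This proves (7).

*Space.* Two filters per level are active, for $O(nK\Lambda)$ bits in all. The lists hold $O(n)$ records. The size of the side table is dominated by a sum of independent variables in $[0,4]$ with total mean at most $3n$. By Chernoff's bound it stays $O(n)$, except with probability $Le^{-\Omega(n)}$. Each list weight has mean at most 3 and changes at most $L$ times. By Markov's inequality all stay below $m^4$, except with probability $O(L^2m^{-3})$. Every record then takes $O(L)$ bits. ∎

## V. Sketches over Samples

### A. Sketches over Generic Sampling

For the size of join, keep independent sketches of $F'$ and $G'$. Each arriving tuple queries the other relation's sketch and is inserted into its own. The sum of the answers is unbiased for $J'$.

For the self-join size, each tuple queries the sketch of $F'$ just before its insertion. Twice the sum of the answers is unbiased for $P$.

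Let $X$ be obtained from $X_0$ by substituting these estimates. We analyze it under the following condition, verified below for each type of sampling:
$$E[(f_i')_kV_i]\lesssim\nu_i^k\left(pF_1+L^6p^2F_2\right)\qquad(k=0,1,2).\tag{9}$$
By (1), the same bound then holds with $U_i=V_i+N+L^6P$ in place of $V_i$.

**Proposition 2 (Size of Join).** *Suppose $p^2F_2\ge1$, $q^2G_2\ge1$, and both samples satisfy (9). Then $E[X]=J$ and*
$$\mathrm{Var}[X]-\mathrm{Var}[X_0]\lesssim\frac1n\left[\Big(\frac{F_1}p+L^6F_2\Big)\Big(G_2+\frac pqJ\Big)+\Big(\frac{G_1}q+L^6G_2\Big)\Big(F_2+\frac qpJ\Big)\right].$$

*Proof.* Given the samples, $X$ has mean $X_0$. The left side is thus the expected conditional variance. For the sketch of $F'$ we have $a_i^2\le g_i'^2\min\{1,f_i'\}$. Independence and (9) give
$$\begin{aligned}E\sum_ia_i^2U_i&\lesssim(pF_1+L^6p^2F_2)\sum_i\min\{1,pf_i\}(q^2g_i^2+qg_i)\\&\le(pF_1+L^6p^2F_2)(q^2G_2+pqJ).\end{aligned}$$
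The last term of (7) is absorbed by (2). Add the symmetric bound and divide by $p^2q^2$. ∎

**Proposition 3 (Self-Join Size).** *Suppose $p^2F_2\ge1$ and (9) holds. Then $E[X]=F_2$ and*
$$\mathrm{Var}[X]-\mathrm{Var}[X_0]\lesssim\frac1n\left(\frac{F_1F_2}p+L^6F_2^2\right).$$

*Proof.* Now $a_i^2\le(f_i')_2$, so $E\sum_ia_i^2U_i\lesssim p^2F_2(pF_1+L^6p^2F_2)$. Use $E[P^2]\lesssim p^4F_2^2$ for the last term of (7), and multiply by $O(p^{-4})$. ∎

### B. Bernoulli Sampling

A large $b$ saves space, but (5) then loses a factor $b^2$. Bernoulli samples avoid this loss because of a birthday effect: a key cannot be sampled many times without producing an unusually short gap.

**Lemma 1.** *Under Bernoulli sampling with $p\le1/(4b^2)$, every key satisfies $E[V_i]\lesssim pF_1$.*

*Proof.* Fix an epoch. Condition on the sampling up to the $M$-th sampled tuple and on the sampling of all other keys. It suffices to bound the expected cost of the epoch by $O(M)$, since $\sum_MM\Pr[N\ge M]\le2pF_1$.

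For each remaining occurrence $o$ of $i$ in $F$, let $y(o)$ count the sampled tuples of other keys between the start of the epoch and $o$. Keep the occurrences with $y(o)<M$. Cut them into consecutive *chunks* of size $\lceil1/p\rceil$, completing the last with dummies having $y=M$. Sample the dummies too.

Give a sampled $o$ with sampled predecessor $o^-$ the gap $y(o)-y(o^-)+1$. The occurrences in the epoch form a prefix of the sampled ones and have exactly these gaps. Counting all sampled occurrences can only increase $A_\ell$, and $\sum_\ell T_\ell R_\ell\le2M$ still holds.

Let $s_j$ be the *span* of chunk $j$, the difference between its extreme $y$-values. Let $K_j$ be its number of sampled occurrences. Then $\sum_js_j\le M$ and $E[K_j^2]\lesssim1$.

Fix $\ell$. Call chunk $j$ *narrow* if $s_j\le W_\ell$, and in that case put $h_j=T_\ell/\max\{T_\ell,s_j\}\ge b^{-2}$. A narrow chunk *fires* if two of its sampled occurrences have $y$-values less than $T_\ell$ apart. It then contains an $\ell$-close occurrence.

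The $y$-values of a narrow chunk lie in at most $2/h_j$ intervals of $T_\ell$ integers. With constant probability $K_j=2$. Given this, the two occurrences share an interval with probability at least $h_j/2-p\ge h_j/4$. So narrow chunks fire independently, with probabilities at least $ch_j$ for an absolute $c>0$. Starting from any chunk and moving in either direction, a telescoping sum gives
$$\sum_{j\text{ narrow}}h_j\Pr[\text{no chunk strictly between the start and }j\text{ fires}]\le1/c.\tag{10}$$

*The terms $A_\ell$.* Pairs with an end in a non-narrow chunk cost at most $4W_\ell\sum_{s_j>W_\ell}K_j$. By (4), the expectation summed over $\ell$ is $O(M)$.

For the other pairs, write $h(o)$ for the value $h_j$ of the chunk of $o$. By symmetry and $x+1/x\ge2$, their number is at most
$$\sum_o\frac1{h(o)}\sum_{o'\text{ paired with }o}h(o').$$
Condition on $o$ being sampled and on its sampled predecessor, if any. This determines whether $o$ is close. The chunks of these two occurrences contribute $O(1)$ in expectation to the inner sum, and the chunks between them are empty. The other chunks are unaffected by the conditioning. No firing chunk separates a pair, so by (10) they also contribute $O(1)$. The expected cost is therefore
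$$\lesssim T_\ell E[R_\ell]+\sum_{j:\,T_\ell<s_j\le W_\ell}s_j.$$
By (4), each chunk appears in the last sum for at most three levels. The total is $O(M)$.

*The terms $A'_\ell$.* At the cost of a factor 2, treat separately the chunks of span above $T_{\ell-1}$. An $(\ell-1)$-block meets at most two of them. Their cost is at most $2T_{\ell-1}\sum_{s_j>T_{\ell-1}}K_j^2$, which sums to $O(M)$ in expectation.

The remaining chunks are narrow. At most $b_\ell$ of them have an exposed occurrence in a given $(\ell-1)$-block, and the spans of these total at most $3T_{\ell-1}$. Their values $1/h_j$ therefore sum to at most $4b_\ell$.

Define a *run* as a maximal set of $\ell$-exposed occurrences in the epoch not separated by an $\ell$-close one. The exposed occurrences of a block belong to one run. By Cauchy–Schwarz within each block, the remaining cost is at most
$$4W_\ell\sum_{\text{runs}}\ \sum_{j\text{ narrow}}h_j\,(\text{number of occurrences of the run in chunk }j)^2.$$
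Whether $o$ starts a run depends only on the sampling up to $o$. Given that it does, (10) bounds the expected inner sum by $O(1)$. It remains to show that the sum of $W_\ell$ over all runs of all levels is $O(M)$.

The first runs of the levels contribute at most $8M$. For any other run, let $e$ be the last $\ell$-close occurrence before it. The interval $(e,e+W_\ell]$ lies in the epoch and contains no $\ell$-close occurrence. Assign its second half to the run.

The assigned intervals of one level are disjoint. A point assigned at a level $\ell'>\ell$ has an $\ell$-close occurrence at most $W_{\ell'}\le W_\ell/2$ before it, so it is not assigned at level $\ell$. Hence all assigned intervals are disjoint, and these runs contribute at most $2M$. ∎

**Proposition 4 (Bernoulli Sampling).** *Let $b$ be the largest power of two not exceeding $4L^{1/6}$. If $p^2F_2\ge1$, then (9) holds. Thus Propositions 2 and 3 hold with sketches of $O(n\log m)$ bits, with high probability.*

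*Proof.* If $p>1/(4b^2)$, use the first bound in (5), then (1) and $b^2pF_1\le4b^4p^2F_2$.

Otherwise Lemma 1 gives the case $k=0$. Let $k\in\{1,2\}$. If $\nu_i\le1$, use the second bound in (5) and (1). If $\nu_i>1$, the event $f_i'\le8\nu_i$ contributes at most $(8\nu_i)^kE[V_i]$. Its complement contributes at most
$$4(1+pF_1)\,E\left[f_i'^5\,\mathbf 1\{f_i'>8\nu_i\}\right]\lesssim pF_1,$$
because $\Pr[f_i'\ge x]\le2^{-x}$ for $x\ge6\nu_i$. ∎

### C. Sampling with and without replacement

Take $b=4$. Then (5) and (1) imply (9), whatever the order of the sampled tuples. Propositions 2 and 3 hold with sketches of $O(n\log m\log\log m)$ bits, with high probability.

### D. Discussion

For the self-join size, the term $F_1^2/p^2$ of [1] has disappeared, and the term $F_1F_2/p$ carries only a constant. The price is the factor $L^6$ on the term that does not grow as $p$ decreases. For relations of very different self-join sizes, the terms containing $J$ in Proposition 2 can still be as large as the interaction term of [1]. This is why Theorem 1 measures the error against $F_2+G_2$.

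## VI. Lower Bound

**Proposition 5 (Size of Join and Self-Join Size).** *Let $\epsilon\le10^{-7}$, $p\le q\le1$ and $\epsilon^2p^2m\ge2$. Any one-pass algorithm with $S$ bits for either problem satisfies*
$$S\gtrsim\frac{\log(\epsilon^2p^2m)}{p\epsilon^2},$$
*even if it has free randomness and knows the original positions of the sampled tuples.*

The proof occupies this section, and its notation is local.

### A. The Input Distributions

Let $H\in(m/4,m/2]$ be a power of two. Put
$$\eta=1000\epsilon,\qquad x_j=2^j/p,\qquad D_j=\lfloor\eta^2H/x_j^2\rfloor.$$
Use the *scales* $j=1,\dots,j^*$ for which $D_j\ge10^4$. Then $j^*\ge\frac12\log_2(\epsilon^2p^2m)$.

At scale $j$, divide $H$ positions into $2^j$ equal *rounds*. The scale has $D_j$ *slots*. In each round, a slot is empty with probability $1/2$, and otherwise holds a uniform key from $[H^3]$.

Given the slot values, generate a prefix of $H$ independent tuples. A position selects at most one slot. It selects each slot of scale $j$ with probability $x_j/H$ if it lies in the first half of its scale-$j$ round, and with probability zero otherwise. These probabilities sum to at most $\eta^2$. If the position selects a nonempty slot, it takes that key. Otherwise it takes a fresh uniform key.

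Under $\mathcal D_0$, all slot values in all rounds are independent. Under $\mathcal D_j$, the slots of scale $j$ hold the same random vector $Y$ in every round. When comparing the two, let $Y$ under $\mathcal D_0$ be an independent vector with the same law.

Append a suffix that repeats each key of $Y$ exactly $\lceil x_j/\eta\rceil$ times. Its length is at most $H$. Its self-join size $B\le4H$ is determined by $Y$. Each of the following holds with probability at least $0.99$.

- Under either distribution, the self-join size of the prefix lies in $[H,H+0.01\eta H]$. This follows from Markov's inequality, as the expected excess over $H$ is at most $\sum_{j'}2^{j'}D_{j'}/(4p^2)+D_jx_j^2/4+1/H\le\eta^2H$.
- Under $\mathcal D_0$, the prefix and suffix share no key.
- Under $\mathcal D_j$, their size of join is at least $\eta H/13$. By two uses of Chebyshev's inequality, at least $D_j/3$ slots are nonempty and at least $D_jx_j/12$ positions select them.

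The self-join size of the concatenation is thus at most $H+B+0.01\eta H$ in one case and at least $H+B+0.15\eta H$ in the other. Relative error $\epsilon$ separates these. For the size of join, let $F$ be the prefix, and let $G$ be the suffix padded with $H$ distinct unused keys. Then $F_2+G_2\le7H$, and the cases are again separated.

Let $\omega$ be the algorithm's random string. Let $Z_s$ be the key at position $s$ if it is sampled, and a blank otherwise. Let $M_s$ be the memory after position $s$. We have shown that the laws of $(M_H,Y,\omega)$ under $\mathcal D_0$ and $\mathcal D_j$ have total variation distance at least $1/4$.

### B. Reduction to One Slot in One Round

Put $\Psi(x)=x^2$ for $|x|\le1$, and $\Psi(x)=2|x|-1$ otherwise. This function is even, convex and 2-Lipschitz. For $z\ge0$,
$$(\sqrt z-1)^2\le\Psi(z-1)\le6(\sqrt z-1)^2.\tag{11}$$
The function $\psi(z)=(1-z)_+^2$ satisfies
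$$\psi(z(1+x))\le\psi(z)+\psi'(z)zx+\Psi(x)\qquad(z\ge0,\ x\ge-1).\tag{12}$$
For $z\ge1$, the left side is at most $\psi(1+x)\le\Psi(x)$. For $z\le1$, the derivative $\psi'$ is 2-Lipschitz with values in $[-2,0]$, so the Taylor remainder is at most $\Psi(zx)\le\Psi(x)$.

Fix $j$. Condition on $\omega$, $Y$ and the slots of the other scales. The memories at the round boundaries then form a Markov chain. Its transition in round $r$ is some kernel $\pi_{r,Y}$ under $\mathcal D_j$, and is $\bar\pi_r=E_{Y'}\pi_{r,Y'}$ under $\mathcal D_0$.

The likelihood ratio of the two chains is a product martingale under $\mathcal D_0$. The squared total variation distance is at most the expectation of $\psi$ at its final value. Apply (12) in each round, where the linear term has mean zero, and then apply (11). With $\mathsf h(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2^2$, this gives
$$\frac1{16}\le6\sum_rE\,\mathsf h(\pi_{r,Y},\bar\pi_r).$$
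The kernels are evaluated at a starting state drawn under $\mathcal D_0$, which is independent of $Y$.

Let $Y^a$ be $Y$ with slot $a$ emptied. By convexity, $E_Y\mathsf h(\pi_{r,Y},\bar\pi_r)\le E_{Y,Y'}\mathsf h(\pi_{r,Y},\pi_{r,Y'})$. The latter is twice the sum of the variances of the coordinates of $\sqrt{\pi_{r,Y}}$. The Efron–Stein inequality [14, Theorem 3.1] gives $\mathrm{Var}[\phi(Y)]\le\sum_aE(\phi(Y)-\phi(Y^a))^2$ for any function $\phi$ of the independent slots. Hence
$$\frac1{16}\le12\sum_r\sum_{a=1}^{D_j}E\,\mathsf h(\pi_{r,Y},\pi_{r,Y^a}).\tag{13}$$

### C. The Effect of One Slot

Condition on $\omega$ and all slot values. The $Z_s$ are then independent, and each key has probability at least $p/(2H^3)$. For $s\le t$ and an independent uniform key $y$, define
$$R_{s,t}(y)=\frac{\Pr[M_t\mid M_{s-1},Z_s=y]}{\Pr[M_t\mid M_{s-1}]},\qquad\xi_{s,t}=R_{s,t}(y)-E_{y'}R_{s,t}(y').$$
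These definitions do not refer to a scale. Note that $E[\,|\xi_{s,t}|\mid M_{s-1},y]\le2$.

Fix a round of scale $j$, of length $\tau=H/2^j$, and fix its starting state. Put $\rho=1/\tau$ and number the positions of the round from 1. Take as reference the process in which slot $a$ is empty. Filling the slot with $y$ adds $\rho(\delta_y-\text{uniform})$ to the law of each $Z_s$ with $s\le\tau/2$.

Let $\mathcal L_t$ be the resulting likelihood ratio of $M_t$. Put $k_t=E\,\Psi(\mathcal L_t-1)$, averaging over $y$ and the reference process. Changing the input laws one position at a time gives
$$\mathcal L_t-1=\rho\sum_{s\le\min\{t,\tau/2\}}E\left[\mathcal L_{s-1}\,\xi_{s,t}\mid M_t,y\right].$$

Split $\mathcal L_{s-1}$ into $\min\{\mathcal L_{s-1},2\}$ and $(\mathcal L_{s-1}-2)_+$. The second part is at most $\Psi(\mathcal L_{s-1}-1)/2$. Since $\Psi$ is 2-Lipschitz, these parts contribute at most $2\rho\sum_{s<t}k_s$ to $k_t$.

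For the first parts, put $\theta=\sqrt{\rho(t-s+1)}$. The weights $\rho/(2\theta)$ sum over $s\le t$ to at most 1, and $\Psi(0)=0$. Jensen's inequality bounds the contribution by $\sum_s\frac\rho{2\theta}E\,\Psi(4\theta\xi_{s,t})$. Therefore
$$k_t\le8\rho\,\Gamma_t+2\rho\sum_{s<t}k_s,\qquad\text{where }\ \Gamma_t=\sum_{s\le t}E\min\{\theta\xi_{s,t}^2,|\xi_{s,t}|\}.$$

As $k_0=0$ and $(1+2\rho)^\tau<8$, induction on the partial sums gives $\sum_tk_t\le64\rho\sum_t\Gamma_t$. The two processes have the same transitions in the second half of the round, so $k_t$ is nonincreasing there by Jensen's inequality. Thus
$$k_\tau\le2\rho\sum_{t\le\tau}k_t\le128\rho^2\sum_{t\le\tau}\Gamma_t.\tag{14}$$

### D. Summing over the Scales

By (11), the average of $k_\tau$ bounds the corresponding term of (13). The averaged reference process is $\mathcal D_0$ conditioned on one slot being empty in one round. That event has probability $1/2$, so removing the conditioning costs a factor 2. Also $D_j\rho^2\le\eta^2p^2/H$. From (13) and (14), every scale satisfies
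$$1\lesssim\frac{\eta^2p^2}H\sum_{\substack{s\le t\le H\\ \theta_j\le1}}E_{\mathcal D_0}\min\{\theta_j\xi_{s,t}^2,|\xi_{s,t}|\},\qquad\theta_j=\sqrt{\frac{2^j(t-s+1)}H}.$$

For fixed $s,t$, the $\theta_j$ form a geometric sequence. Hence
$$\sum_{j:\,\theta_j\le1}\min\{\theta_j\xi^2,|\xi|\}\lesssim\varphi(\xi),\qquad\text{where }\ \varphi(\xi)=|\xi|\ln(1+|\xi|).$$
Summing over the scales gives
$$j^*\lesssim\frac{\eta^2p^2}H\sum_{s\le t\le H}E_{\mathcal D_0}\,\varphi(\xi_{s,t}).\tag{15}$$

The function $\varphi$ is even and convex. It satisfies $\varphi(2x)\le4\varphi(x)$ and $\varphi(z-1)\le2(z\ln z-z+1)$. Writing $R=R_{s,t}(y)$, we get
$$E\varphi(\xi_{s,t})\le4E\varphi(R-1)\le8E[R\ln R-R+1]\le\frac{16}p\,I(Z_s;M_t\mid M_{s-1}).$$
The mutual information is in nats and is also conditioned on $\omega$ and the slots. The last step holds because each key has probability at least $p/(2H^3)$.

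The inputs are independent and $M_{s-1}$ is a function of $Z_{<s}$, so
$$\sum_{s\le t}I(Z_s;M_t\mid M_{s-1})=\sum_{s\le t}I(Z_s;M_t\mid Z_{<s})\le S\ln2.$$
Substitution in (15) gives $j^*\lesssim\eta^2pS$, which proves Proposition 5. ∎

## VII. Application to Load Shedding

We can now determine the memory needed by a system that keeps each tuple with probability $p$.

*Proof of Theorem 1.* The hypothesis gives $\epsilon^2p^2m\ge Cp\sqrt m$, so the lower bound follows from Proposition 5.

For the upper bound, let $A$ be $F_2+G_2$ or $F_2$, according to the problem. Then $A\ge m/4$. For large $C$, (3) gives
$$\mathrm{Var}[X_0]\le4A^{3/2}/p+2A/p^2\le\epsilon^2A^2/20.$$
By Propositions 2–4, sketching adds variance $O\big(A^2(1+qL^6)/(pn)\big)$.

Take $n$ to be a power of two of order $(1+qL^6)/(p\epsilon^2)$, with a large constant. Then $n\ge L^6$. Abort if the space bound of Proposition 1 is exceeded. By Chebyshev's inequality the algorithm succeeds with probability at least $0.8$, and it uses $O(nL)$ bits.

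The other term of the minimum comes from [1, Propositions 13 and 14]. They show that $n$ AGMS counters add variance at most $\frac2n(F_2+F_1/p)(G_2+G_1/q)$, with $G=F$ for the self-join size. So $O(1/(pq\epsilon^2))$ counters suffice. ∎

The free random string can be removed by Newman's argument [15]. There are $2^{O(m\log m)}$ inputs. By Hoeffding's inequality, some fixed list of $O(m\log m)$ random strings preserves the success probability on all of them to within $0.01$. Storing a random index into the list takes $O(\log m)$ bits. Theorem 1 therefore also holds for non-uniform algorithms that pay for their randomness.

## VIII. Conclusions

For small $\epsilon$ and Bernoulli rates between $\max\{C\epsilon^{-2},m^\gamma\}/\sqrt m$ and $\log^{-6}m$, sampling multiplies the optimal memory for the two problems of Section II by $\Theta(1/p)$. For the self-join size, the $1/p^2$ part of the interaction term in [1] is a feature of the AGMS estimator, while the factor $1/p$ is unavoidable.

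For $q>\log^{-6}m$ and $p\ge m^{-1/2+\gamma}$, the bounds of Theorem 1 can differ by a factor $O(\log^3m)$, although they match again for constant $q$. The improvement is asymptotic and concerns memory only. The new sketch does not support deletions, and we make no claim about its update time.
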